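# How Many Rounds Does an Online Method Lose to the Empirical Risk Minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An averaged gradient method with $m$ rounds of batch size $b$ behaves like an empirical risk minimizer (ERM) that has lost a few of those rounds. We determine the smallest possible loss over all adaptive, randomized first-order methods, for additive noise in unrestricted dimension. For quadratics with condition number $\kappa$, it is the value of an extremal problem for polynomials, and a cold start adds nothing to it. If the noise covariance commutes with the Hessian, the value is asymptotic to $c_*\sqrt\kappa$, where $0.402<c_*<0.409$. If the noise has condition number $\chi$, the loss in the worst direction grows as $\frac14\sqrt\kappa\log\chi$. The known bound for averaged Nesterov iterations is linear in $\chi$, and we show that no choice of averaging weights improves on $\sqrt{\kappa\chi}$. For objectives with a Lipschitz Hessian, a cold start is no longer free: at large batch sizes the minimax loss is asymptotic to $\frac18\sqrt\kappa\log b$.

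## 1 Introduction

Polyak–Ruppert averaging gives an online method the limiting covariance of the ERM (Polyak and Juditsky, 1992). Many methods share this limit, so they can only be ranked by the next term. Suvorikova, Dvinskikh, Dorn and Gasnikov (2026), cited below as SDDG, compute that term for constant-parameter momentum by comparing the output with the ERM on the same observations.

For Nesterov's method (NAG) on quadratics, they bound the relative variance error in every direction by $(18\chi+6\sqrt\chi)\sqrt\kappa/m$, and show that the linear dependence on $\chi$ is necessary for this output. Beyond quadratics, they discard a burn-in of about $\sqrt\kappa\log b$ rounds. Each cost might come from the algorithm, or from the information available to it. Our question is: *which of these costs must every first-order method pay, and with what constant?*

Several lines of work are relevant. One-pass methods that compete with the ERM come with upper bounds on higher-order terms (Frostig et al., 2015; Li et al., 2022; Sheshukova et al., 2025). Jiang and Pananjady (2026) characterize the instance-dependent risk up to constant and logarithmic factors, which does not resolve a relative correction of order $1/m$. Noiseless lower bounds for quadratics reduce to one residual polynomial (Nemirovsky, 1992), and orthogonal polynomials give the best residual for a prescribed spectrum (Pedregosa and Scieur, 2020).

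We borrow two proof devices. One is the reduction of adaptive queries to block Krylov spaces (Chewi et al., 2023). The other is the replication of noise coordinates, used by Shen and Li (2026) to show that adaptive averaging weights do not improve the minimax risk of SGD with prescribed steps. Counting a second-order loss in observations is the idea of *deficiency* (Hodges and Lehmann, 1970).

**Contribution.** We prove matching upper and lower bounds in three settings (Table 1).

- **The minimax loss on quadratics.** We identify its limit for every $\kappa$ and $\chi$, and find its asymptotic constant for commuting noise (Section 3).
- **Logarithmic dependence on noise geometry.** The factor $\chi$ can be replaced by $\log\chi$. This is optimal even if the covariance is known, and reweighting NAG cannot achieve it (Section 4).
- **The necessary part of burn-in.** For large batches, the nonlinear bound of SDDG has the optimal order among all methods. Its loss can be reduced by a factor tending to eight, and no further (Section 5).

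*Table 1. Lost rounds, to leading order for large $\kappa$. The quadratic NAG entries assume a start at the optimum.*

| Model | Averaged NAG (SDDG) | Minimax value |
|---|---|---|
| Quadratic, commuting noise | between $\frac54\sqrt\kappa$ and $18\sqrt\kappa$ | $c_*\sqrt\kappa$ |
| Quadratic, large $\chi$ | at most $18\chi\sqrt\kappa$ | $\frac14\sqrt\kappa\log\chi$ |
| Lipschitz Hessian, $b\ge m^2$ | at most $\sqrt\kappa\log b$ | $\frac18\sqrt\kappa\log b$ |

**Organization.** Section 2 defines the model and the loss. Sections 3–5 state the results, and Appendices A–E prove them.

## 2 Problem Statement

Fix $0<\mu<L$ and put
$$\kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\frac1{\log(1/\rho)}.$$
Then $\tau\le\sqrt\kappa/2$, and $\tau\sim\sqrt\kappa/2$ as $\kappa\to\infty$.

**Batching and methods.** In round $k=1,\dots,m$, a method queries one point $s_k\in\mathbb R^d$ and receives
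$$g_k=\nabla f(s_k)+\eta_k .$$
Here $\eta_k$ is the mean of $b$ fresh i.i.d. centered vectors with covariance $\Sigma$. Each query, and the output $\hat x=s_{m+1}$, is an arbitrary measurable function of earlier answers and an independent seed. The method knows $m,b,d$ and the parameters of the problem class. The origin serves as the starting point.

**Offline reference.** Put $N=mb$ and $\bar\eta=m^{-1}\sum_k\eta_k$. The estimator $\hat x^{\rm ERM}$ minimizes $f(x)+\langle\bar\eta,x\rangle$.

**Quadratic class.** The class $\mathcal Q(\chi,\theta)$ contains, in every dimension, the problems $f(x)=\frac12\langle x-x_\star,H(x-x_\star)\rangle$ with
$$\mu I\preceq H\preceq LI,\qquad Q\preceq\Sigma\preceq\chi Q,\qquad \|\Sigma^{-1/2}Hx_\star\|\le\theta,$$
for some $Q\succ0$ commuting with $H$. This is the noise parameter of SDDG, and $\chi=1$ is the commuting case. Our lower bounds use $Q=I$ and Gaussian noise. The ERM has covariance $V_\star/N$, where $V_\star=H^{-1}\Sigma H^{-1}$.

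**Lost rounds.** We measure the gap to the ERM and the excess risk, each in the worst direction:
$$\mathsf G=m\sup_{c\ne0}\frac{N\,\mathbb E\langle c,\hat x-\hat x^{\rm ERM}\rangle^2}{c^\top V_\star c},\qquad
\mathsf R=m\Big(\sup_{c\ne0}\frac{N\,\mathbb E\langle c,\hat x-x_\star\rangle^2}{c^\top V_\star c}-1\Big).$$
An ERM that omits $t\ll m$ rounds has $\mathsf G=\mathsf R=mt/(m-t)\sim t$, which explains the name. We write $\mathsf G^*$ and $\mathsf R^*$ for the infimum over methods of the supremum over $\mathcal Q(\chi,\theta)$.

## 3 The minimax loss on quadratics

Let $\Pi_j$ be the set of real polynomials of degree at most $j$ with $r(0)=1$. Call a triple $(H,\Sigma,w)$, of any dimension, *admissible* if $\mu I\preceq H\preceq LI$, $I\preceq\Sigma\preceq\chi I$ and $w^\top\Sigma w=1$. Define
$$\|r\|_w^2=w^\top r(H)\Sigma\, r(H)w,\qquad
D(\kappa,\chi)=\sup_{\text{admissible}}\ \sum_{j\ge1}\ \min_{r\in\Pi_j}\|r\|_w^2 .\tag{1}$$
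The $j$th term is the cost of the batch that arrives $j$ rounds before the output. One problem has to be hard for all degrees at once.

**Statement 3.1 (Minimax loss).** *Fix $\kappa>1$ and $\chi\ge1$. Let $m\to\infty$, and let $b\ge1$ and $\theta\ge0$ vary with $\log(1+b\theta^2)=o(m)$. Then*
$$\mathsf G^*\to D(\kappa,\chi).$$
*If also $b\theta^2/m\to\infty$, then $\mathsf R^*\to D(\kappa,\chi)$. One deterministic linear method attains both limits. Uniformly over the class and over directions, its standardized bias is $o(1/m)$ and its relative variance error is at most $(D(\kappa,\chi)+o(1))/m$.*

Appendices A and B give the proof. The second assertion needs some lower bound on $\theta$, since otherwise shrinking towards the start beats the ERM. For fixed $\kappa$, our condition says that $b$ is far above the critical batch size of SDDG. The limit does not depend on $\theta$, so the observations collected while the method is far from the optimum can be used in full.

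**Statement 3.2 (The constant for commuting noise).** *As $\kappa\to\infty$, $D(\kappa,1)\sim c_*\sqrt\kappa$, where*
$$c_*=\frac12\sup_J\int_1^\infty\frac{\sqrt{J'(K)}}{K\,(K+J(K))}\,dK.\tag{2}$$
*The supremum is over nondecreasing, locally absolutely continuous $J$ with $J(1)=0$. Moreover,*
$$0.402<\tfrac14\log5\le c_*\le1/\sqrt6<0.409 .$$

Appendix C gives the proof. On its least curved direction, averaged NAG has $\mathsf G\sim\frac54\sqrt\kappa$ even when started at the optimum. Its order is therefore optimal, while its constant is more than three times $c_*$.

**The role of dimension.** For fixed $\kappa$ and $\chi$, our hard instances need only $d/m\to\infty$. Some such condition is necessary. If $d<m$, a method can query $Ae_1,\dots,Ae_d$, then $-A\sum_ie_i$, and then zero. Its mean answer is exactly $\bar\eta-Hx_\star$, and it recovers $H$ as $A\to\infty$.

## 4 Noise geometry and the limits of averaging

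When $H$ and $\Sigma$ do not commute, a partly processed batch moves noise from a noisy direction into a quiet one. The remedy is to ignore a batch unless it can be processed to relative accuracy $\chi^{-1/2}$.

**Statement 4.1 (Logarithmic cost of anisotropy).** *For all $\kappa>1$ and $\chi\ge1$,*
$$\frac\tau2\log(2\chi)-1\ \le\ D(\kappa,\chi)\ \le\ \frac\tau2\log(4e\chi).$$
*Suppose the method is also told $\Sigma$. Under the respective conditions of Statement 3.1, the lower limits of both minimax values are still at least $(1-o(1))\frac\tau2\log\chi$, where $o(1)$ refers to $\chi\to\infty$ at fixed $\kappa$.*

Appendix C gives the proof. The improvement requires different queries, as the next result shows.

**Statement 4.2 (Reweighted NAG).** *Run NAG with step $1/L$ and momentum $\rho$ from zero, and output any deterministic linear combination of $s_1,\dots,s_{m+1}$. If $\kappa\ge2$ and $m\ge17\sqrt{\kappa\chi}$, then, with universal constants,*
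$$\inf_{\text{weights}}\ \sup_{\mathcal Q(\chi,0)}\mathsf G\asymp\sqrt{\kappa\chi}.$$
*Tapering the last weights linearly to zero attains this order.*

Appendix D gives the proof.

## 5 Extension: nonlinear objectives

Let $\mathcal F$ contain, in every dimension, the problems with $\mu I\preceq\nabla^2f\preceq LI$, an $M_2$-Lipschitz Hessian, $\|x_\star\|\le R_0$ and $\operatorname{tr}\Sigma\le\sigma^2$. We use the criterion of the nonlinear theorem of SDDG.

**Statement 5.1 (Unavoidable burn-in).** *Fix $\mu<L$ and $M_2,R_0,\sigma>0$. If $m\to\infty$, $b\ge m^2$ and $\log b=o(m)$, then*
$$\inf_{\text{methods}}\ \sup_{\mathcal F}\ \frac{\mu\sqrt N}{\sigma}\,\mathbb E\|\hat x-\hat x^{\rm ERM}\|=(1+o(1))\sqrt{\frac{\tau\log b}{4m}} .$$

Appendix E gives the proof. In this regime, which includes their example $b=m^2$, SDDG prove the bound $(1+o(1))\sqrt{\sqrt\kappa\log b/m}$. The ratio of lost rounds is $4\sqrt\kappa/\tau$, which tends to $8$.

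For $M_2=0$, the method of Appendix A has normalized gap $O(m^{-1/2})$, so the logarithm is caused by nonlinearity. Outside a ball of radius about $b^{-1/4}$ around the optimum, the gradient can carry an unknown offset as large as the batch noise. Entering that ball takes $\frac\tau4\log b$ rounds.

## 6 Conclusion

The three costs in the analysis of averaged NAG have different origins. The $\sqrt\kappa$ endpoint cost is intrinsic. The linear cost in $\chi$ can be reduced to a logarithm. Burn-in is free on quadratics, but not under any fixed positive amount of nonlinearity.

These are statements about oracle information with a known horizon. The optimal quadratic method stores $m$ vectors and may query far from the optimum, and we make no claim about its numerical stability. We also do not have a closed form for $c_*$.

## Appendix A. Optimal Linear Methods

Write $\|\cdot\|_\infty$ for the supremum on $[\mu,L]$. The rescaled Chebyshev polynomial $T_n\in\Pi_n$ has its roots in $[\mu,L]$ and satisfies $\|T_n\|_\infty\le2\rho^n$.

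Given a problem in $\mathcal Q(\chi,\theta)$ and a direction with $c^\top V_\star c=1$, put $w=H^{-1}c$ and define $\|\cdot\|_w$ by (1). This is also the seminorm of the admissible triple $(H,Q^{-1/2}\Sigma Q^{-1/2},Q^{1/2}w)$. Every admissible triple satisfies
$$\|1\|_w=1,\qquad \sum_j\|r_j\|_w^2\le\chi\,\Big\|\sum_jr_j^2\Big\|_\infty .\tag{3}$$
Testing (1) with $r=1$ and $r=T_j$ gives the upper bound of Statement 4.1:
$$D(\kappa,\chi)\le\int_0^\infty\min\{1,4\chi e^{-2x/\tau}\}\,dx=\frac\tau2\log(4e\chi).$$

**Lemma A.1 (Realization).** *Let $r_j\in\Pi_j$ have degree exactly $j$ for $1\le j\le m$. There is a method $s_k=\sum_{l<k}c_{kl}g_l$, with scalar coefficients, such that on every quadratic*
$$H(\hat x-\hat x^{\rm ERM})=\frac1m\sum_{j=1}^mr_j(H)\,(\eta_{m+1-j}-Hx_\star).\tag{4}$$

*Proof.* Put $y_k=\eta_k-Hx_\star$. Then $g_k=Hs_k+y_k$ and $H\hat x^{\rm ERM}=-m^{-1}\sum_ky_k$.

The polynomial $q_l(\lambda)=(r_{m+1-l}(\lambda)-1)/(m\lambda)$ has degree exactly $m-l$. Hence $1$ and the polynomials $\lambda q_k$, $l<k\le m$, form a basis of the polynomials of degree at most $m-l$. Define the coefficients by
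$$q_l=c_{m+1,l}+\lambda\sum_{l<k\le m}c_{kl}q_k.$$
Then
$$\sum_kq_k(H)y_k=\sum_kq_k(H)\Big(g_k-H\sum_{l<k}c_{kl}g_l\Big)=\sum_lc_{m+1,l}g_l=\hat x .$$
Multiplying by $H$ gives (4). ∎

**Lemma A.2 (Duality).** *For every $n$ and $\varepsilon>0$ there are $r_j\in\Pi_j$ such that $\sum_{j\le n}\|r_j\|_w^2\le D(\kappa,\chi)+\varepsilon$ for all admissible triples.*

*Proof.* The sum is convex in $(r_j)$ and linear in the moment matrix $(w^\top H^i\Sigma H^lw)_{0\le i,l\le n}$. These matrices form a bounded set $\mathcal C$. It is convex, as one sees by taking direct sums with $w=\sqrt a\,w_1\oplus\sqrt{1-a}\,w_2$.

By Sion's minimax theorem, the infimum over $(r_j)$ of the supremum over $\mathcal C$ equals $\max_{\overline{\mathcal C}}\Psi$, where $\Psi$ is the infimum of the sum over $(r_j)$. The function $\Psi$ is concave and nonnegative. If $C\in\overline{\mathcal C}$ and $C_0$ is relatively interior, then $(1-a)C+aC_0\in\mathcal C$ for $0<a<1$. Thus $(1-a)\Psi(C)\le D(\kappa,\chi)$, and we let $a\to0$. ∎

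*Proof of the upper bounds in Statement 3.1.* Put $\bar r=m^{-1}\sum_jr_j$. By (4), the standardized bias in direction $c$ is $h_c=-\sqrt N\,w^\top\bar r(H)Hx_\star$, so $|h_c|\le\sqrt N\theta\|\bar r\|_w$. Independence of the batches gives
$$mN\,\mathbb E\langle c,\hat x-\hat x^{\rm ERM}\rangle^2=\sum_j\|r_j\|_w^2+mh_c^2,$$
$$m\big(N\operatorname{Var}\langle c,\hat x\rangle-1\big)=\sum_j\|r_j\|_w^2-2m\langle\bar r,1\rangle_w .$$

Choose $n$ with $\log(m(1+b\theta^2))\ll n\ll m$. Take $r_1,\dots,r_n$ from Lemma A.2 with $\varepsilon=1/m$, and put
$$S=\sum_{j\le n}r_j,\qquad r_j=\frac{mT_n-S}{m-n}\in\Pi_j\quad(n<j\le m).$$
Then $\bar r=T_n$, so $h_c$ and $\|\bar r\|_w$ decay faster than any power of $m$. By Cauchy–Schwarz, $\|S\|_w^2\le n(D+1)$. Therefore
$$\sum_{j>n}\|r_j\|_w^2\le\frac{8\chi m^2\rho^{2n}+2n(D+1)}{m-n}\to0 .$$

Finally, add arbitrarily small multiples of $\lambda^j$ to make the degrees exact. By (3), this changes all the estimates by an arbitrarily small amount, uniformly over the class. The bounds on the gap, bias, variance and risk follow. ∎

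## Appendix B. Lower Bounds for All Methods

Identify $\mathbb R^d$, $d=pn$, with the $p\times n$ matrices under the Frobenius norm. Matrices of size $p\times p$ act by left multiplication.

Fix a symmetric $p\times p$ matrix $H_0$ and an orthogonal projector $P$ on $\mathbb R^p$, possibly zero. Let $\mathcal A_j$ be the span of all products of $H_0$ and $P$ with at most $j$ factors $H_0$, including the identity. Let $U$ be Haar distributed on the group of orthogonal maps of $\mathbb R^d$ that commute with $P$.

The next lemma adapts the reduction of Chewi et al. (2023) so that it records when each batch arrives.

**Lemma B.1.** *Fix $Y_1,\dots,Y_m\in\mathbb R^d$, and let a method receive $g_k=U(H_0U^\top s_k+Y_k)$. On an extended probability space there are independent standard Gaussian $Z_1,\dots,Z_{m+1}\in\mathbb R^d$ such that*
$$U^\top s_k\in\sum_{l<k}\mathcal A_{k-1-l}Y_l+\sum_{l\le k}\mathcal A_{k-l}Z_l\qquad(k\le m+1).\tag{5}$$

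*Proof.* Condition on the seed. Put $a_k=U^\top s_k$ and $a_k'=H_0a_k+Y_k=U^\top g_k$. Let $E_k$ be the smallest $P$-invariant subspace containing $a_l$ and $a_l'$ for $l<k$.

Expose $a_1,g_1,a_2,g_2,\dots$ in order. Each is the value of $U^\top$ or $U$ at a vector determined by the past. By induction, just before $a_k$ is exposed, $U$ is uniform among the group elements with a given restriction to $E_k$. Its conditional law is therefore invariant under right multiplication by orthogonal maps of $E_k^\perp\cap\operatorname{ran}P$ and of $E_k^\perp\cap\ker P$.

It follows that the components of $a_k$ in these two spaces have independent uniform directions. If a component vanishes, draw a fresh uniform direction for it. Give the two directions independent chi-distributed lengths of the appropriate dimensions, and add an independent standard Gaussian vector in $E_k$. The sum $Z_k$ is standard Gaussian given the past, and $a_k\in E_k+\mathcal A_0Z_k$.

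The space in (5) is $P$-invariant. By induction it contains $a_l$ and $a_l'$ for $l<k$, so it contains $a_k$. ∎

We apply the lemma conditionally on random data independent of $U$, so the $Z_k$ are independent of those data.

If $\mathbf G$ is the vertical stack of independent standard Gaussian blocks $G_i$, with $n$ columns and $q\le n$ rows in total, then
$$\Big\|\sum_iA_iG_i\Big\|_F^2\ge\sigma_{\min}(\mathbf G)^2\sum_i\|A_i\|_F^2\tag{6}$$
simultaneously for all matrices $A_i$. Moreover, $\mathbb P\{\sigma_{\min}(\mathbf G)\le\sqrt n-\sqrt q-x\}\le e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**Proposition B.2.** *Fix $P$, $\mu I\preceq H_0\preceq LI$, $I\preceq\Sigma_0\preceq\chi I$, and $W\succ0$ with $\operatorname{tr}(W\Sigma_0)=1$. Put*
$$\delta_j=\min\{\operatorname{tr}(WR\Sigma_0R^\top):R\in I+H_0\mathcal A_{j-1}\}.$$
*Under the respective conditions of Statement 3.1, $\liminf\mathsf G^*$ and $\liminf\mathsf R^*$ are at least $\sum_{j\ge1}\delta_j$. The instances used have $H=UH_0U^\top$ and $\Sigma=U\Sigma_0U^\top$.*

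*Proof.* Let $n/m\to\infty$, and let $\eta_k=b^{-1/2}U\Sigma_0^{1/2}G_k$ with independent standard Gaussian $G_k$. Define
$$\ell(x)=\frac Nn\,\|W^{1/2}H_0U^\top x\|_F^2 .$$
For fixed $U$, this is a sum of squared linear functionals, and $\mathbb E\ell(\hat x^{\rm ERM}-x_\star)=1$. Hence, on each instance,
$$m\,\mathbb E\ell(\hat x-\hat x^{\rm ERM})\le\mathsf G,\qquad m\big(\mathbb E\ell(\hat x-x_\star)-1\big)\le\mathsf R.$$

*The gap.* Take $x_\star=0$ and $Y_k=b^{-1/2}\Sigma_0^{1/2}G_k$. By Lemma B.1,
$$H_0U^\top(\hat x-\hat x^{\rm ERM})=\frac1m\sum_{j\le m}R_jY_{m+1-j}+\sum_lB_lZ_l$$
for some random matrices $B_l$ and $R_j\in I+H_0\mathcal A_{j-1}$. The stack of all $G_k$ and $Z_l$ has $O(m)=o(n)$ rows. Thus (6) gives
$$m\,\mathbb E\ell(\hat x-\hat x^{\rm ERM})\ge(1-o(1))\sum_{j\le m}\delta_j .\tag{7}$$

*The risk.* Fix $\omega>0$, choose $m\ll n\ll b\theta^2$, and draw $Hx_\star=\omega b^{-1/2}U\Sigma_0^{1/2}G_0$. Now $Y_k=b^{-1/2}\Sigma_0^{1/2}(G_k-\omega G_0)$. Inequality (7) still holds: add $G_0$ to the stack and discard its term in (6).

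Given $U$, the seed and all $Y_k$, the output is determined. The posterior mean of $x_\star$ is then $\pi\hat x^{\rm ERM}$, with $\pi=m/(m+\omega^{-2})$, and its expected loss is $\pi$. Therefore
$$\mathbb E\ell(\hat x-x_\star)=\pi+\pi^2\,\mathbb E\ell(\hat x/\pi-\hat x^{\rm ERM}).$$
Applying (7) to the output $\hat x/\pi$ gives
$$m\big(\mathbb E\ell(\hat x-x_\star)-1\big)\ge(1-o(1))\sum_{j\le m}\delta_j-\omega^{-2}.\tag{8}$$

It remains to restrict the prior to the class. On $\mathcal E=\{\|G_0\|_F^2\le4d\}$, the instance lies in $\mathcal Q(\chi,\theta)$ for large $m$, and $\|x_\star\|=O(\sqrt{d/b})$. The loss $\ell(x)$ is comparable to $(N/n)\|x\|^2$, uniformly in $U$. So, for a large constant $C$, replacing outputs of norm above $C\sqrt{d/b}$ by zero cannot increase the loss on $\mathcal E$.

For this modified method, $\mathcal E^c$ contributes $O(me^{-cd})=o(1/m)$ to the expected loss. Apply (8) to it, let $m\to\infty$, and then let $\omega\to\infty$. ∎

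*Proof of the lower bounds in Statement 3.1.* Given an admissible $(H_0,\Sigma_0,w)$, take $P=0$ and $W=(1-\varepsilon)ww^\top+\varepsilon I/\operatorname{tr}\Sigma_0$. Then $\delta_j\ge(1-\varepsilon)\min_{r\in\Pi_j}\|r\|_w^2$. Let $\varepsilon\to0$ and take the supremum over triples. ∎

## Appendix C. Evaluation of the Extremal Problem

Let $\nu$ be a probability measure on $[\mu,L]$ with infinite support and orthonormal polynomials $p_i$. Put $K_j=\sum_{i\le j}p_i(0)^2$. Expanding $r$ in this basis and applying Cauchy–Schwarz gives, for $A,A'>0$,
$$\min_{r\in\Pi_j}\Big\{A\Big(\int r\,d\nu\Big)^2+A'\operatorname{Var}_\nu r\Big\}=\Big(\frac1A+\frac{K_j-1}{A'}\Big)^{-1}.\tag{9}$$

Gauss quadrature with $p$ nodes provides a diagonal $H_0$ with spectrum in $[\mu,L]$ and a unit vector $v\in\mathbb R^p$ such that $v^\top r(H_0)v=\int r\,d\nu$ whenever $\deg r<2p$. We call $(H_0,v)$ the *$p$-point model* of $\nu$. It satisfies (9) for $j<p$.

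### C.1 An exact recursion

**Lemma C.1.** *Put $h=(\rho^{-2}-1)/2$. As $\nu$ varies, the sequences $(K_j)$ are exactly those generated from $K_0=1$, $J_0=0$ by*
$$K_j-K_{j-1}=\frac{h\Lambda_{j-1}(1+\rho t_j)^2}{(1-t_j^2)(1+a_j)},\qquad
J_j-J_{j-1}=\frac{h\Lambda_{j-1}(1-\rho t_j)^2}{(1-t_j^2)(1-a_j)},\tag{10}$$
*where $\Lambda_j=K_j+J_j$ and $t_j,a_j\in(-1,1)$ are arbitrary.*

*Proof.* The Szegő map $\lambda=\mu(1-\rho)^{-2}(1-\rho z)(1-\rho/z)$ identifies $\nu$ with a conjugation-invariant measure on the unit circle. It sends $z=\rho$ to $\lambda=0$.

We use three standard facts (Simon, 2005, Theorems 1.5.2, 1.7.11 and 2.2.7). Such measures correspond bijectively to sequences $\alpha_n\in(-1,1)$. Their orthonormal polynomials $\varphi_n$, with $\varphi_n^*(z)=z^n\varphi_n(1/z)$, satisfy the Szegő recursion and the Christoffel–Darboux formula:
$$\sqrt{1-\alpha_n^2}\,\varphi_{n+1}=z\varphi_n-\alpha_n\varphi_n^*,\qquad
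(1-\rho^2)\sum_{i<n}\varphi_i(\rho)^2=\varphi_n^*(\rho)^2-\varphi_n(\rho)^2 .$$

The space $\mathcal L_j=\operatorname{span}\{z^i:|i|\le j\}$ is the orthogonal sum of its even and odd parts under $z\mapsto1/z$. The even part consists of the polynomials of degree at most $j$ in $\lambda$. So the squared norm of evaluation at $\rho$ on the even part is $K_j$. Let $J_j$ be the same quantity on the odd part. Then $\Lambda_j=\rho^{-2j}\sum_{i\le2j}\varphi_i(\rho)^2$.

The functions $u=z^{1-j}\varphi_{2j-1}$ and $u^*(z)=u(1/z)=z^{-j}\varphi^*_{2j-1}$ are unit vectors spanning $\mathcal L_j\ominus\mathcal L_{j-1}$. By the Szegő recursion, their inner product is $a_j:=\alpha_{2j-1}$. The increments of $K$ and $J$ are therefore
$$\frac{(u^*(\rho)\pm u(\rho))^2}{2(1\pm a_j)}.$$
Put $t_j=\varphi_{2j-1}(\rho)/\varphi_{2j-1}^*(\rho)$. Then $u(\rho)=\rho t_ju^*(\rho)$, and Christoffel–Darboux gives $u^*(\rho)^2=2h\Lambda_{j-1}/(1-t_j^2)$. This proves (10).

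Finally, $t_j=(y-\alpha_{2j-2})/(1-\alpha_{2j-2}y)$, where $y=\rho\varphi_{2j-2}(\rho)/\varphi^*_{2j-2}(\rho)\in(-1,1)$. So $t_j$ ranges over $(-1,1)$ as $\alpha_{2j-2}$ does. ∎

The choice $t_j=a_j=0$ defines a measure $\nu_0$ with $K_j=(1+\rho^{-2j})/2$.

### C.2 Lower bounds in Statement 4.1

Take the $p$-point model of $\nu_0$, with $w=v$ and $\Sigma_0=\chi I-(\chi-1)vv^\top$. For $\deg r<p$ we have $\|r\|_w^2=(\int r\,d\nu_0)^2+\chi\operatorname{Var}_{\nu_0}r$. Using (9) and letting $p\to\infty$,
$$D(\kappa,\chi)\ge\sum_{j\ge1}\frac1{1+\rho^{-2j}/(2\chi)}\ge\int_0^\infty\frac{dx}{1+e^{2x/\tau}/(2\chi)}-1=\frac\tau2\log(1+2\chi)-1 .$$

For known covariance, put $t=\lfloor(1-\varepsilon)\frac\tau2\log\chi\rfloor$ and take the $(t+1)$-point model of $\nu_0$. Apply Proposition B.2 with
$$P=vv^\top,\qquad\Sigma_0=I+(\chi-1)P,\qquad W=\frac{1-\varepsilon}\chi P+\frac\varepsilon t(I-P).$$
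Since $U$ commutes with $P$, the covariance does not depend on $U$, and revealing it gives no information.

Every $R\in I+H_0\mathcal A_{j-1}$ satisfies $Rv=r(H_0)v$ for some $r\in\Pi_j$, because each factor $P$ returns a multiple of $v$. As $\Sigma_0\succeq\chi P$, we get, for $j\le t$,
$$\operatorname{tr}(WR\Sigma_0R^\top)\ge(1-\varepsilon)\Big(\int r\,d\nu_0\Big)^2+\frac{\varepsilon\chi}t\operatorname{Var}_{\nu_0}r .$$
By (9) and $K_j\le\chi^{1-\varepsilon}$,
$$\delta_j\ge\big((1-\varepsilon)^{-1}+t\chi^{-\varepsilon}/\varepsilon\big)^{-1},$$
which tends to $1-\varepsilon$ as $\chi\to\infty$. Sum over $j\le t$ and let $\varepsilon\to0$. ∎

### C.3 Proof of Statement 3.2

We first note that $D(\kappa,1)=\sup_\nu\sum_{j\ge1}1/K_j$. Quadrature and (9) give "$\ge$". For "$\le$", mix the spectral measure of an admissible triple with a small multiple of the uniform measure.

Let $I_*$ be the supremum in (2). Since $h\sim2/\sqrt\kappa$, it suffices to prove $hD(\kappa,1)\to I_*$ and to bound $I_*$.

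*Upper limit.* Write $\Delta$ for increments. From (10) and $(1+\rho t)^2\ge(1-\rho^2)(1-t^2)$,
$$\Delta K_j\,\Delta J_j\ge h^2\Lambda_{j-1}^2,\qquad\Delta K_j\ge h^2\rho^2\Lambda_{j-1}.$$
Let $J(K)$ interpolate the points $(K_j,J_j)$ linearly. Call step $j$ *good* if $\Lambda_j\le(1+\varepsilon)\Lambda_{j-1}$. A good step contributes to the integral in (2) at least
$$\frac{\sqrt{\Delta K_j\Delta J_j}}{K_j\Lambda_j}\ge\frac h{(1+\varepsilon)K_j}.$$
At the $i$th bad step, $K_j\ge\max\{1,h^2\rho^2(1+\varepsilon)^{i-1}\}$. So the bad steps contribute $O(\varepsilon^{-1}\log\kappa)$ to $\sum1/K_j$, uniformly in $\nu$. Hence $\limsup hD(\kappa,1)\le(1+\varepsilon)I_*$.

*Lower limit.* Fix $J$ and restrict the integral to $[1,A]$. By approximating $J'$ in $L^1$, we may assume that $J$ is smooth with $J'>0$ there. Parametrize its graph by
$$\dot K=(K+J)u,\qquad\dot J=(K+J)/u,\qquad u=J'(K)^{-1/2}.$$
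This uses a bounded time interval, and the integral becomes $\int dt/K$.

Regard $u$ as a function of time. In (10), choose $a_j=0$ and $(1+t_j)/(1-t_j)=u(jh)$. The increments are then $h\Lambda_{j-1}(u(jh)^{\pm1}+O(h))$. This is a consistent Euler scheme for the linear system above, so $h\sum_j1/K_j$ over this interval tends to $\int dt/K$. Hence $\liminf hD(\kappa,1)\ge I_*$.

*Bounds on $I_*$.* The choice $J(K)=4(K-1)$ gives $I_*\ge\frac12\log5$. For the other direction, put
$$\phi(s)=s+\frac74-\frac1{2(s+2)},\qquad V(K,J)=\frac1{K\sqrt{\phi(J/K)}} .$$
With $s=J/K$,
$$-V_K=\frac{2\phi-s\phi'}{2K^2\phi^{3/2}}>0,\qquad -V_J=\frac{\phi'}{2K^2\phi^{3/2}}>0.$$
Direct expansion gives, for $s\ge0$,
$$(1+s)^2\phi'(2\phi-s\phi')-\phi^3=\frac{16s^6+84s^5+169s^4+174s^3+120s^2+48s}{64(s+2)^4}\ge0 .$$
By the arithmetic–geometric mean inequality,
$$-\frac d{dK}V(K,J(K))\ge2\sqrt{V_KV_JJ'}\ge\frac{\sqrt{J'}}{K(K+J)} .$$
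Integrating gives $I_*\le V(1,0)=\sqrt{2/3}$. ∎

## Appendix D. Proof of Statement 4.2

Let $r_i^\lambda$ be the noiseless NAG query response to a unit initial error at curvature $\lambda$, and put $S_j=\sum_{i<j}r_i^\mu$. We use the following facts from Appendix B of SDDG. With $B=2\kappa/(\sqrt\kappa+1)\ge\sqrt\kappa$,
$$\sum_i|r_i^\lambda|\le3\sqrt\kappa,\qquad 0\le1-S_j/B\le(1+j/\sqrt\kappa)\,e^{-j/\sqrt\kappa}.$$

In generating functions, the map from the noise to $-\lambda s$ is multiplication by
$$F_\lambda(z)=\frac\lambda{\lambda+\psi(z)}=1-(1-z)r^\lambda(z),\qquad\psi(z)=\frac{L(1-z)(1-\rho z)}{z(1+\rho-\rho z)} .$$
Write $\hat x=m^{-1}\sum_{i=0}^mv_is_{m+1-i}$ and $\phi^\lambda(z)=F_\lambda(z)v(z)$. Then (4) holds with $r_j(\lambda)=1-\phi_j^\lambda$. Put $n=\lceil16\sqrt{\kappa\chi}\rceil\le m$.

*Upper bound.* Take $v_i=\min\{1,i/n\}$. Then $1-\phi^\lambda_j$ is $1-v_j$ plus the $j$th coefficient of $(1-z)v(z)r^\lambda(z)$. The coefficients of $(1-z)v$ have $\ell^2$ norm $n^{-1/2}$. Young's inequality and (3) give
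$$\sqrt{\mathsf G}\le\sqrt n+3\sqrt{\kappa\chi/n},$$
so $\mathsf G=O(\sqrt{\kappa\chi})$.

*Lower bound.* Let $G$ be the worst-case gap of given weights. We may assume $G\le\sqrt{\kappa\chi}\le n/16$. Consider the scalar problem $H=L$, and the problem $H=\operatorname{diag}(\mu,L)$ with $w=(1,1)/\sqrt2$ and $\Sigma=\chi I-(\chi-1)ww^\top$. They give, respectively,
$$\sum_{j=1}^m(1-\phi_j^L)^2\le G,\qquad\frac\chi4\sum_{j=1}^m(\phi_j^L-\phi_j^\mu)^2\le G .$$

The form of $F_\lambda$ implies $F_L-F_\mu=(1-1/\kappa)(1-z)r^\mu(z)F_L$. Multiply by $v(z)/(1-z)^2$ and compare coefficients of $z^n$:
$$\sum_{j=1}^n(n+1-j)(\phi_j^L-\phi_j^\mu)=(1-1/\kappa)\sum_{j=1}^nS_{n+1-j}\,\phi_j^L .$$
The left side is at most $2n^{3/2}\sqrt{G/\chi}$. Since $S_j\ge3B/4$ for $j\ge3\sqrt\kappa$, we have $\sum_{j\le n}S_j\ge nB/2$. So the right side is at least $\frac12(nB/2-B\sqrt{nG})\ge nB/8$. Therefore $G\ge\chi B^2/(256n)\gtrsim\sqrt{\kappa\chi}$. ∎

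## Appendix E. Proof of Statement 5.1

Constants in this appendix may depend on $\mu,L,M_2,R_0,\sigma$ and a small fixed $\varepsilon>0$, but not on $d$, $m$ or $b$.

### E.1 Lower bound

**The instances.** Put $\mu'=\mu+\varepsilon$. Let $\rho'$, $\tau'$ and $\nu_0$ refer to the interval $[\mu',L-\varepsilon]$, and put $t=\lfloor(1-\varepsilon)\frac{\tau'}4\log b\rfloor$.

Take the $(t+1)$-point model $(H_0,v)$ of $\nu_0$. Pad $H_0$ with copies of $\mu'$, and $v$ with zeros, to dimension $p=\lceil(t+1)/\varepsilon\rceil$. By (9),
$$\|r(H_0)v\|\ge(\rho')^t\ge b^{-(1-\varepsilon)/4}\qquad(r\in\Pi_t).\tag{11}$$

Use the notation of Appendix B with $P=0$ and $n=m^2p$. Let $\zeta\in\mathbb R^n$ be standard Gaussian, and put
$$H=UH_0U^\top,\qquad x_\star=R_0\,U(v\zeta^\top)/\|\zeta\|.$$
Let $a,\eta_1,\dots,\eta_m$ be independent $\mathcal N(0,\varsigma^2I_d)$ vectors, with $\varsigma^2=\sigma^2/(bd)$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. With $u=x-x_\star$ and $h=C_1b^{-1/4}$, define
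$$f(x)=\tfrac12\langle u,Hu\rangle+\langle a,u\rangle\,\psi(\|u\|/h).$$

The second and third derivatives of the last term have operator norms at most $C\|a\|/h$ and $C\|a\|/h^2$. With probability tending to one, both $\|a\|$ and $\|\bar\eta\|$ are at most $2\sigma/\sqrt b$. For large $C_1$ and $b$, the problem then lies in $\mathcal F$ and has minimizer $x_\star$. On the same event $\hat x^{\rm ERM}=x_\star-H^{-1}\bar\eta$, because this point is within distance $h$ of $x_\star$.

It therefore suffices to bound $\|\hat x-x_\star+H^{-1}\bar\eta\|$ from below in probability, without truncating $a$.

**The first $t$ queries are far from the optimum.** Run the method against the auxiliary oracle $H(s_k-x_\star)+a+\eta_k$. By isotropy, $U^\top a$ and the $U^\top\eta_k$ are independent of $U$, so Lemma B.1 applies. For $k\le t$, it writes $U^\top(s_k-x_\star)$ as $-R_0\,r(H_0)v\zeta^\top/\|\zeta\|$, with $r\in\Pi_{k-1}$, plus matrix multiples of other independent Gaussian blocks.

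These blocks have $O(mp)=o(n)$ rows in total. By (6) and (11), with probability tending to one,
$$\|s_k-x_\star\|\ge\tfrac12R_0b^{-(1-\varepsilon)/4}>2h\qquad\text{for all }k\le t.$$
The two oracles agree at such points, so the same holds for the true run.

**The offset hides the noise.** Put $u_k=s_k-x_\star$ and $\psi_k=\psi(\|u_k\|/h)$. Then
$$g_k-Hu_k=A_ka+\eta_k,$$
where $A_k$ is $\psi_kI$ plus a multiple of $u_ku_k^\top$.

Condition on $U$, $\zeta$, the seed and all answers. Each $A_k$ is determined by earlier answers, so the posterior law of $a$ is Gaussian with covariance $\varsigma^2(I+\sum_kA_k^2)^{-1}$. The vector $m\bar\eta$ is a known vector minus $(\sum_kA_k)a$.

Let $E$ be the orthogonal complement of $u_1,\dots,u_m$. It is invariant under every $A_k$. On the event above, the conditional covariance of the projection of $m\bar\eta$ onto $E$ is the identity times
$$\varsigma^2\frac{(\sum_k\psi_k)^2}{1+\sum_k\psi_k^2}\ge\varsigma^2\Big(\sum_k\psi_k-1\Big)\ge\varsigma^2(t-1).$$

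The intersection of $E$ with the $\mu'$-eigenspace of $H$ has dimension at least $(1-\varepsilon)d-m$. Project onto it. Shifting a centered Gaussian vector stochastically increases its norm, so the law of large numbers gives
$$\|\hat x-x_\star+H^{-1}\bar\eta\|^2\ge(1-2\varepsilon)\frac{\sigma^2(t-1)}{(\mu')^2m^2b}$$
with probability tending to one, uniformly over methods. Take square roots and expectations, and let $\varepsilon\to0$. ∎

### E.2 Upper bound

**Reaching radius $b^{-1/4}$.** Choose $n$ with $3\rho^n\le\rho^{n/(1+\varepsilon)}$. A *cycle* consists of $n$ gradient steps whose inverse step sizes are the roots of $T_n$. Each noiseless step is $\kappa$-Lipschitz, and $\|\nabla f(x_\star+u)-\nabla^2f(x_\star)u\|\le M_2\|u\|^2/2$. Hence a cycle maps an error $u$ to an error $u'$ with
$$\|u'\|\le2\rho^n\|u\|+C\|u\|^2+C\sum_{\text{cycle}}\|\eta_k\| .$$

Choose $\delta>0$ with $C\delta\le\rho^n$. First take a fixed number of steps of size $1/L$, enough to bring the noiseless error below $\delta/2$. Then run cycles until round $t=(1+\varepsilon)\frac\tau4\log b+O(1)$. Let $s_{t+1}$ be the projection of the result onto the ball of radius $R_0$.

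Suppose that all noises in this phase are below a sufficiently small constant. Then every cycle starts within $\delta$ of $x_\star$, and $\|u'\|\le3\rho^n\|u\|+C\sum\|\eta_k\|$. By Chebyshev's inequality, the complementary event has probability $O(t/b)$, and on it the projected error is at most $2R_0$. Thus
$$\|s_{t+1}-x_\star\|_{L^2}\le Cb^{-1/4}.$$

**Driving the summed gradient to zero.** For $k>t$, use the classical proportional–integral feedback
$$s_{k+1}=s_k-(g_k+\iota\Gamma_k)/L,\qquad\Gamma_{k+1}=\Gamma_k+g_k,\qquad\Gamma_{t+1}=0,\qquad\iota=\frac1{4\kappa}.$$
Output the average $\hat x$ of $s_{t+1},\dots,s_m$.

Put $u_k=s_k-x_\star$ and $y_k=u_k+\Gamma_k/L$. Then
$$y_{k+1}=(1-\iota)y_k+\iota u_k,\qquad\|u_{k+1}\|\le(1-3\iota)\|u_k\|+\iota\|y_k\|+\|\eta_k\|/L .$$
So $\Phi_k=\|u_k\|+2\|y_k\|$ satisfies $\Phi_{k+1}\le(1-\iota/2)\Phi_k+\|\eta_k\|/L$, and
$$\|\Phi_k\|_{L^2}\le C(1-\iota/2)^{k-t}b^{-1/4}+Cb^{-1/2}.$$
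Since $\log b=o(m)$ and $b\ge m^2$,
$$\mathbb E\|\Gamma_{m+1}\|\le Cb^{-1/2},\qquad\sum_{k=t+1}^m\mathbb E\|u_k\|^2\le C(b^{-1/2}+m/b)\le C'b^{-1/2}.$$

**Comparison with the ERM.** This last step is the online–offline bridge of SDDG. Let $\tilde x$ be the ERM of rounds $t+1,\dots,m$. Then $\Gamma_{m+1}=\sum_{k=t+1}^m(\nabla f(s_k)-\nabla f(\tilde x))$, and Taylor expansion at $\tilde x$ gives
$$\mu(m-t)\|\hat x-\tilde x\|\le\|\Gamma_{m+1}\|+\frac{M_2}2\sum_{k=t+1}^m\|s_k-\tilde x\|^2 .$$

The ERM is a $1/\mu$-Lipschitz function of the mean noise. In particular, $\mathbb E\|\tilde x-x_\star\|^2\le\sigma^2/(\mu^2b(m-t))$, so $\mathbb E\|\hat x-\tilde x\|\le C/(m\sqrt b)$. The same Lipschitz property gives
$$\mathbb E\|\tilde x-\hat x^{\rm ERM}\|\le\frac\sigma\mu\sqrt{\frac t{bm(m-t)}}.$$
Combining the two estimates,
$$\frac{\mu\sqrt N}\sigma\,\mathbb E\|\hat x-\hat x^{\rm ERM}\|\le\sqrt{\frac t{m-t}}+\frac C{\sqrt m}.$$
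Here $t\to\infty$ and $t/m\to0$. Letting $\varepsilon\to0$ completes the proof. ∎
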